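# How much nuclear norm regularization can raise the rank of a matrix normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized clustering of matrix data combines a separable covariance with a nuclear norm penalty that is meant to produce low-rank cluster means. We determine exactly how much this combination can raise the rank instead. If the row and column covariances have condition numbers at most $a$ and $b$, the penalized mean update multiplies the rank of its input by at most an explicit integer $N(a,b)$, defined by elliptic integrals. This factor is attained whenever the matrices are large enough, and it is at most $\lceil\log(16a)\log(16b)/(2\pi^2)\rceil$. A nonseparable covariance with the same conditioning allows a factor of about $ab/4$. When the noise score is at most a fixed fraction of the penalty level, we show that the logarithmic law persists and find its sharp worst-case constant as $a,b\to\infty$. For well-separated mixtures of fixed dimension, with tuning parameter $\sqrt n\ll\lambda\ll n$, the factor $N(a,b)$ is also the worst case for the penalized likelihood estimator, except possibly at its jump points.

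**Keywords**

clustering; displacement rank; matrix normal distribution; nuclear norm; rank recovery; Zolotarev number

## 1 | INTRODUCTION

Multichannel brain recordings and their time-frequency images are matrices with strongly correlated rows and columns. Matrix normal mixtures describe this dependence through a row covariance $U$ and a column covariance $V$ in each cluster (Viroli, 2011). Gao *et al.* (2021) added a nuclear norm penalty to obtain low-rank cluster means. They proved consistency, and remarked that an oracle property could be established under stronger conditions. The goal of this paper is to find the strongest statement about the fitted rank that can hold for given condition numbers.

A small example shows the difficulty. With spherical noise, the penalty soft-thresholds the singular values of the sample mean (Cai *et al.*, 2010), so the rank cannot rise. Now take

$$
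U=\begin{pmatrix}1&0\\0&9\end{pmatrix},\quad V=\begin{pmatrix}5&4\\4&5\end{pmatrix},\quad Y=\begin{pmatrix}10&18\\50&90\end{pmatrix},\quad \widehat M=\begin{pmatrix}5&14\\14&45\end{pmatrix}. \tag{1}
$$

The sample mean $Y$ has rank one. At unit penalty level, its regularized version is $\widehat M$, which has rank two.

It is known that the nuclear norm may select too large a rank (Bunea *et al.*, 2011). The closest earlier work is Bach (2008), who gave a necessary condition and a nearly matching sufficient condition for rank consistency, including for Kronecker-structured designs. These conditions decide whether the selected rank is correct, whereas our question is how large the excess can be. For the lasso, the number of selected variables is at most a constant times the true sparsity times a restricted condition number (Bickel *et al.*, 2009). The condition number of our loss is $\kappa(U)\kappa(V)$, and no rank bound based on this number alone can grow more slowly than linearly in it (Proposition 1). For large images with the autoregressive covariances used by Gao *et al.* (2021), such a bound must allow the rank to grow by a factor above 32,000.

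We show that separability replaces the product of the condition numbers by the product of their logarithms, and we find the exact worst case. For the covariances just mentioned, the factor is 4. The main observation is that the optimality equation, restricted to the fitted singular subspaces, forces a square root of the column covariance to have low displacement rank. The singular values of such matrices are controlled by rational approximation (Penzl, 2000; Beckermann and Townsend, 2017), and we borrow that inequality together with Zolotarev's extremal functions. Our contributions are the reduction, the examples showing that it loses nothing, and the resulting rank laws with and without noise.

Section 2 reviews the model and defines the inflation factor. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 lists open questions. All proofs are in the Appendix.

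## 2 | METHOD

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\kappa(A)=\|A\|\|A^{-1}\|$. All covariance matrices are positive definite.

### 2.1 | Penalized matrix normal mixture model

Let $f(\cdot\mid M,U,V)$ be the density of an $r\times p$ matrix $Y$ with $\mathrm{vec}(Y)\sim N(\mathrm{vec}(M),V\otimes U)$. Given independent observations $Y_1,\dots,Y_n$, Gao *et al.* (2021) maximize

$$
\sum_{i=1}^n\log\Big\{\sum_{k=1}^K\pi_kf(Y_i\mid M_k,U_k,V_k)\Big\}-\lambda\sum_{k=1}^K\|M_k\|_* . \tag{2}
$$

We fix the trace of each $U_k$ to remove the scale ambiguity between the two factors.

### 2.2 | The mean update

For $t>0$, define

$$
\mathcal S_t(Y)=\arg\min_M\ \tfrac12\mathrm{tr}\{V^{-1}(Y-M)^TU^{-1}(Y-M)\}+t\|M\|_* . \tag{3}
$$

Given the covariances, this is the exact EM update of a cluster mean. There $Y$ is the weighted cluster average, and $t$ is $\lambda$ divided by the total membership weight of the cluster. The objective is strictly convex, and $\widehat M=\mathcal S_t(Y)$ if and only if

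$$
Y=\widehat M+tUZV\quad\text{for some } Z\in\partial\|\widehat M\|_* . \tag{4}
$$

The subdifferential consists of the maximizers of $\langle\widehat M,Z\rangle$ over $\|Z\|\le1$. If $\widehat M=\Phi D\Omega^T$ is a singular value decomposition with $D$ invertible, each such $Z$ satisfies $\Phi^TZ\Omega=I$. If $\widehat M$ is positive definite, then $Z=I$, which verifies (1). The one-step-late formula (13) of Gao *et al.* (2021) is a fixed-point iteration for (4). Our results concern the exact solution.

### 2.3 | The inflation factor

For $0<k<1$, let $k'=\sqrt{1-k^2}$ and

$$
\mathsf K(k)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-k^2\sin^2\theta}},\qquad \mu(k)=\frac{\pi\,\mathsf K(k')}{2\,\mathsf K(k)} .
$$

The function $\mu$ decreases continuously and strictly from $\infty$ to $\mu(1):=0$. It satisfies (Anderson *et al.*, 1997, Chapter 5)

$$
\mu(k)=2\mu\Big(\frac{2\sqrt k}{1+k}\Big),\qquad \log\frac{(1+k')^2}{k}<\mu(k)<\log\frac4k . \tag{5}
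$$

For $a,b\ge1$, put

$$
T(a,b)=\frac{2}{\pi^2}\,\mu(a^{-1/2})\,\mu(b^{-1/2}),\qquad N(a,b)=\max\{1,\lceil T(a,b)\rceil\}.
$$

By (5), $T(a,b)<\log(16a)\log(16b)/(2\pi^2)$, and the ratio of the two sides tends to one as $a,b\to\infty$.

## 3 | THEORY

We first give the exact law for the mean update.

**Theorem 1.** *Let $a,b\ge1$ and $1\le s\le\min(r,p)$. Over all $r\times p$ matrices $Y$ of rank $s$, all $t>0$, and all covariances with $\kappa(U)\le a$ and $\kappa(V)\le b$,*

$$
\max\ \mathrm{rank}\,\mathcal S_t(Y)=\min\{r,\ p,\ sN(a,b)\}.
$$

*Moreover, $N(a,b)=1$ if and only if $(\sqrt a-1)(\sqrt b-1)\le2$.*

The logarithmic growth depends on both separability and the choice of penalty.

**Proposition 1.** *Let $\kappa>1$, and let $m$ be an integer with $2\le m<(\kappa+1)^2/(4\kappa)$.*

*(i) If $V\otimes U$ in (3) is replaced by a general covariance with condition number at most $\kappa$, an $m\times m$ input of rank one can have an output of rank $m$.*

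*(ii) If the nuclear norm in (3) is replaced by the entrywise $\ell_1$ norm, an input with one nonzero entry can have an output with $m$ nonzero entries, with $\kappa(U)\le\kappa$ and $\kappa(V)=1$.*

Next, we allow a noisy input. Write it as $Y=M+tUWV$, where $M$ is the signal. Then $W=U^{-1}(Y-M)V^{-1}/t$ is the score divided by the penalty level. Let $R_\eta(s,a,b)$ be the supremum of $\mathrm{rank}\,\mathcal S_t(Y)$ over all dimensions and all $t>0$, subject to

$$
\mathrm{rank}\,M\le s,\qquad\|W\|\le\eta,\qquad\kappa(U)\le a,\qquad\kappa(V)\le b .
$$

For $\eta>1$ this is infinite, even when $U$ and $V$ are identity matrices.

**Theorem 2.** *Let $0\le\eta<1$ and $s\ge1$.*

*(i) For all $a,b\ge1$, we have $R_\eta(s,a,b)\le C_\eta\,s\log(2a)\log(2b)$, where $C_\eta$ depends only on $\eta$.*

*(ii) As $\min(a,b)\to\infty$ with $\eta$ fixed, uniformly in $s$,*

$$
R_\eta(s,a,b)=\{1+o(1)\}\,\frac{s\,\log a\,\log b}{2\pi(\pi-\arcsin\eta)} .
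$$

*(iii) There is $\eta_0(a,b)>0$ such that $R_\eta(s,a,b)\le s(\lfloor T(a,b)\rfloor+1)$ whenever $\eta\le\eta_0(a,b)$.*

To interpret the noise condition, let $Y$ be the average of $n$ observations from one cluster with known covariances, and let $t=\lambda/n$. The Gaussian operator norm bound (Davidson and Szarek, 2001) gives $\|W\|\le1/2$ with probability at least $1-e^{-x^2/2}$ when

$$
\lambda\ge2(\sqrt r+\sqrt p+x)\big(n\|U^{-1}\|\|V^{-1}\|\big)^{1/2}.
$$

Thus Theorem 2 applies at every sample size and image size, with no lower bound on the signal strength. At $\eta=1/2$, noise raises the leading constant by a factor of only $6/5$.

Finally, we consider the full estimator. Fix $r,p,K$, positive weights, and covariances with $\kappa(U_k)\le a$ and $\kappa(V_k)\le b$. Let the true means be $M_k=\Delta M_k^*$, where $M_1^*,\dots,M_K^*$ are distinct matrices of rank $s\ge1$ and $\Delta$ controls their separation.

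**Theorem 3.** *For each such model there is $\Delta_0$ for which the following holds when $\Delta\ge\Delta_0$ is fixed and $n\to\infty$. If $\lambda=o(n)$, then (2) has a consistent sequence of local maximizers. Let $\widehat M_k$ be the means in any such sequence.*

*(i) If $\lambda/\sqrt n\to\infty$, then with probability tending to one, $\mathrm{rank}\,\widehat M_k\le s(\lfloor T(a,b)\rfloor+1)$ for every $k$.*

*(ii) The covariances and the $M_k^*$ can be chosen so that, whenever $\lambda/\sqrt n\to\infty$, with probability tending to one, $\mathrm{rank}\,\widehat M_k\ge\min\{r,p,sN(a,b)\}$ for every $k$.*

*(iii) If $\lambda=O(\sqrt n)$, the probability that $\widehat M_k$ has full rank has a positive limit inferior. It tends to one if $\lambda=o(\sqrt n)$.*

Since the rank never exceeds $\min(r,p)$, parts (i) and (ii) match unless $T(a,b)$ is a positive integer. Part (iii) is the mixture version of a familiar phenomenon (Bach, 2008), and shows that a smaller penalty does not help. It includes the regime $\lambda\to0$ of Theorem 2 in Gao *et al.* (2021).

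In the setting of Theorem 3, the true ranks are therefore recovered with $\sqrt n\ll\lambda\ll n$ if $(\sqrt a-1)(\sqrt b-1)<2$. If this product exceeds 2 and $s<\min(r,p)$, there are models in which no sequence $\lambda=o(n)$ recovers them.

## 4 | EXAMPLES

When $a=b=\kappa$, the factor jumps at the solutions of $\mu(\kappa^{-1/2})=\pi\sqrt{j/2}$, $j=1,2,\dots$. Table 1 lists the first five.

**TABLE 1** Largest common condition number for which $N(\kappa,\kappa)\le j$

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\kappa$ (rounded) | 5.83 | 33.97 | 137.9 | 452.3 | 1290 |

The simulations of Gao *et al.* (2021) use row and column covariances with entries $0.9^{|i-j|}$. Their condition numbers are at most 361, and (5) gives $3.79<T(361,361)<3.81$. The worst case is attained by these covariances themselves.

**Corollary 1.** *Let $U$ and $V$ have entries $0.9^{|i-j|}$. Then $\mathrm{rank}\,\mathcal S_t(Y)\le4\,\mathrm{rank}\,Y$ for all $r,p,t$ and $Y$. For each $s\ge1$ and all sufficiently large $r$ and $p$, equality holds for some $t$ and some $Y$ of rank $s$.*

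By comparison, Proposition 1 with $\kappa=361^2$ turns rank 1 into rank 32,580.

## 5 | CONCLUDING REMARKS

Under a separable covariance, the nuclear norm can overstate the rank even without noise. The worst-case factor is unbounded but grows only as the product of two logarithms. Theorems 1 and 2 also apply to any loss $\frac12\|Y-AMB^T\|_F^2$ with $A$ and $B$ of full column rank. In that case $U^{-1}=A^TA$, $V^{-1}=B^TB$, and the input is the least squares estimate.

Several questions remain. Our examples are extremal, and we have not determined the inflation for a typical signal. Theorem 3 does not cover strongly overlapping clusters, for which the information about a mean need not be close to separable. It would also be useful to know whether a logarithmic law holds for the covariance $V\otimes U+\sigma^2I$ in Scenario IV of Gao *et al.* (2021).

## APPENDIX

### A | Reduction to a displacement equation

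**Lemma 1.** *Suppose that $\mathcal S_t(M+tUWV)$ has rank $m\ge1$ and $\mathrm{rank}\,M\le s$. Then there are $m\times m$ positive definite matrices $U_0,V_0,H$ and a matrix $W_0$, with $\kappa(U_0)\le\kappa(U)$, $\kappa(V_0)\le\kappa(V)$ and $\|W_0\|\le\|W\|$, such that*

$$
\mathrm{rank}\{U_0(I-W_0)V_0+H\}\le s. \tag{6}
$$

*Conversely, if $U_0,V_0,H$ are positive definite and $M=U_0(I-W_0)V_0+H$, then $\mathcal S_1(M+U_0W_0V_0)=H$ under the covariances $U_0,V_0$.*

*Proof.* Write the output as $\Phi D\Omega^T$ with $D$ of order $m$. By (4),

$$
U^{-1}MV^{-1}=U^{-1}\Phi D\Omega^TV^{-1}+t(Z-W).
$$

Set $U_0=(\Phi^TU^{-1}\Phi)^{-1}$, $V_0=(\Omega^TV^{-1}\Omega)^{-1}$, $W_0=\Phi^TW\Omega$ and $H=D/t$. The norm and condition number bounds hold because $\Phi$ and $\Omega$ have orthonormal columns. Multiplying the display by $U_0\Phi^T/t$ on the left and $\Omega V_0$ on the right gives (6). The converse is (4) with $Z=I$. ∎

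Put $B=U_0(I-W_0)$, $X=V_0^{1/2}$ and $G=X^{-1}HX^{-1}$. Multiplying the matrix in (6) by $X^{-1}$ on the right gives

$$
\mathrm{rank}(BX+XG)\le s, \tag{7}
$$

where $G$ is positive definite and $\kappa(X)\le\kappa(V)^{1/2}$. The next lemma is the argument of Beckermann and Townsend (2017, Theorem 2.1).

**Lemma 2.** *Suppose that (7) holds for $m\times m$ matrices, with $G$ positive semidefinite and $\kappa(X)\le\sqrt b$. Let $F=P/Q$, where $P$ and $Q$ are polynomials of degree at most $j$, $Q(B)$ is invertible, and $P$ has no zero in $(-\infty,0]$. If $m>js$, then*

$$
b^{-1/2}\le\|F(B)\|\ \sup_{z\le0}|1/F(z)| .
$$

*Proof.* Write $Q(x)P(y)-P(x)Q(y)=(x-y)\sum_{i=0}^{j-1}x^iq_i(y)$ with polynomials $q_i$. Then

$$
Q(B)XP(-G)-P(B)XQ(-G)=\sum_{i=0}^{j-1}B^i(BX+XG)q_i(-G)
$$

has rank at most $js$. Hence $X-F(B)X(1/F)(-G)$ is singular. The smallest singular value of $X$ is therefore at most $\|F(B)\|\,\|X\|\,\|(1/F)(-G)\|$. ∎

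### B | Proofs of Theorem 1 and Proposition 1

We use the following classical result of Zolotarev (Akhiezer, 1990, Sections 50–51; Beckermann and Townsend, 2017, Section 3). For $0<\ell<1$ and $j\ge1$, define $\zeta\in(0,1)$ by $\mu(\zeta^2)\mu(\ell)=\pi^2j$. There are $c_1,\dots,c_j\in(\ell,1)$ and $\ell=x_0<\dots<x_j=1$ such that

$$
\phi(x)=\prod_{i=1}^j\frac{x-c_i}{x+c_i}\quad\text{satisfies}\quad\max_{[\ell,1]}|\phi|=\zeta,\qquad\phi(x_k)=(-1)^{j-k}\zeta. \tag{8}
$$

Given $a>1$, choose $\ell$ with $(1+\ell)^2/(4\ell)=a$. By (5), $\mu(\ell)=2\mu(a^{-1/2})$. Since $\mu$ is strictly decreasing,

$$
T(a,b)-j\ \text{ has the same sign as }\ \zeta^2-b^{-1/2}. \tag{9}
$$

The Möbius map

$$
u(x)=\frac{(1+\ell)(x+\ell)}{2\ell(x+1)}
$$

sends $[\ell,1]$ onto $[1,a]$ and $(-1,-\ell]$ onto $(-\infty,0]$. As $\phi(-x)=1/\phi(x)$, the function $F=\phi\circ u^{-1}$, of degree $j$, satisfies

$$
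|F|\le\zeta\ \text{ on }[1,a],\qquad|1/F|\le\zeta\ \text{ on }(-\infty,0]. \tag{10}
$$

**Upper bound.** Suppose that the output has rank $m>js$ for some integer $j\ge1$. Then (7) holds with $B=U_0$. The matrix $U_0$ is not scalar, since otherwise $U_0X+XG$ would be invertible.

Let $g>0$ be the smallest eigenvalue of $G$. Replacing $(B,G)$ by $(B+gI,G-gI)$ leaves (7) unchanged, and the new $B$ has condition number $a'\in(1,a)$. Rescale $B$ and $G$ together so that the spectrum of $B$ lies in $[1,a']$. Lemma 2 and (10), with $a'$ in place of $a$, give $b^{-1/2}\le\zeta^2$. By (9), $j\le T(a',b)<T(a,b)$. This is false for $j=N(a,b)$, so $m\le sN(a,b)$.

**Attainment.** We need a Cauchy matrix for which the singular value bound is an equality. Its scaling follows the Perron vector principle of Bauer (1963).

**Lemma 3.** *For the points in (8), there are $d_0,\dots,d_j>0$ such that $X=\big(d_id_k/(x_i+x_k)\big)_{i,k=0}^j$ has $\kappa(X)=\zeta^{-2}$.*

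*Proof.* Put $\omega(z)=\prod_k(z+x_k)$, $d_k^2=\omega(x_k)/\prod_{l\ne k}|x_k-x_l|$ and $J=\mathrm{diag}\{(-1)^{j-k}\}$. For a polynomial $P$ of degree at most $j$, define

$$
v(P)=\big(d_kP(x_k)/\omega(x_k)\big)_{k=0}^j,\qquad P^\sharp(z)=(-1)^jP(-z).
$$

Lagrange interpolation at $x_0,\dots,x_j$, evaluated at $-x_i$, gives

$$
\sum_{k=0}^j\frac{(-1)^{j-k}d_k^2}{x_i+x_k}\,\frac{P(x_k)}{\omega(x_k)}=\frac{P^\sharp(x_i)}{\omega(x_i)} .
$$

That is, $XJv(P)=v(P^\sharp)$. Since $v$ is a bijection and $P^{\sharp\sharp}=P$, we get $X^{-1}=JXJ$, and so $\kappa(X)=\|X\|^2$.

Now take $P(z)=\prod_i(z-c_i)$. The vector $v(P^\sharp)$ is positive, and (8) says that $Jv(P)=\zeta v(P^\sharp)$. Hence $Xv(P^\sharp)=\zeta^{-1}v(P^\sharp)$. As $X$ is symmetric with positive entries, the Perron–Frobenius theorem gives $\|X\|=\zeta^{-1}$. ∎

Let $1\le j<T(a,b)$, so that $\zeta^{-4}<b$ by (9). Choose $y_k\in(\ell,1)$ so close to $x_k$ that $\widetilde X=\big(d_id_k/(x_i+y_k)\big)$ has $\kappa(\widetilde X)^2<b$. Set $U_0=\mathrm{diag}\{u(x_i)\}$ and $G=\mathrm{diag}\{-u(-y_k)\}$. Both are positive definite, and the spectrum of $U_0$ lies in $[1,a]$. The identity

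$$
u(x)-u(-y)=\frac{(1-\ell^2)(x+y)}{2\ell(1+x)(1-y)}
$$

shows that $U_0\widetilde X+\widetilde XG$ has rank one. Thus $U_0V_0+H$ has rank one for $V_0=\widetilde X\widetilde X^T$ and $H=\widetilde XG\widetilde X^T$. After rescaling $V_0$ and $H$ together, the spectrum of $V_0$ lies in $[1,b]$.

Together with the scalar triple $U_0=V_0=H=1$, this gives a triple of every order from 1 to $N(a,b)$. Write $m=\min\{r,p,sN(a,b)\}$ as a sum of $s$ such orders and take direct sums. We obtain positive definite matrices of order $m$ with

$$
\mathrm{rank}(U_0V_0+H)=s,\qquad\mathrm{spec}(U_0)\subset[1,a],\qquad\mathrm{spec}(V_0)\subset[1,b]. \tag{11}
$$

Take $U=U_0\oplus I$, $V=V_0\oplus I$ and $Y=(U_0V_0+H)\oplus0$, where the zero block may be rectangular. Equation (4) with $Z=I_m\oplus0$ gives $\mathcal S_1(Y)=H\oplus0$, which has rank $m$.

Finally, when $j=1$, (8) gives $c_1=\sqrt\ell$ and $\zeta^2=(\sqrt a-1)/(\sqrt a+1)$. By (9), $T(a,b)\le1$ is then equivalent to $(\sqrt a-1)(\sqrt b-1)\le2$. Both conditions hold when $a=1$. This proves Theorem 1. ∎

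**Proof of Proposition 1.** For small $\varepsilon>0$, the cosine of the angle between $\mathbf 1\in\mathbb R^m$ and $e_1-\varepsilon\mathbf 1$ is close to $m^{-1/2}>2\sqrt\kappa/(1+\kappa)$. It therefore equals $2\sqrt c/(1+c)$ for some $c\in(1,\kappa)$. The matrix $\mathrm{diag}(1,c)$ turns $(\sqrt c,1)^T$ through exactly this angle. After an orthogonal change of basis and a rescaling, we obtain a positive definite $\Sigma_0$ of order $m$ with $\kappa(\Sigma_0)\le\kappa$ and $e_1=\varepsilon\mathbf 1+\Sigma_0\mathbf 1$.

This is the $\ell_1$ optimality condition with $p=1$, $U=\Sigma_0$, $V=1$, $t=1$ and output $\varepsilon\mathbf 1$, proving (ii). For (i), let the covariance operator $\Sigma$ act as $\Sigma_0$ on the diagonal entries and as multiplication by $\|\Sigma_0\|$ on the others. Then $e_1e_1^T=\varepsilon I+\Sigma(I)$, so the input $e_1e_1^T$ has output $\varepsilon I$. ∎

### C | Proof of Theorem 2

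By transposition we may assume $a\le b$. Put $\alpha=\arcsin\eta$ and $\gamma=\pi(\pi-\alpha)$. Both bounds use products with geometrically spaced zeros, an idea going back to Newman (1964).

**An integral identity.** For $w=e^{x+i\theta}$ and $\nu=e^{y+i\varphi}$ with $|\theta|,|\varphi|<\pi/2$,

$$
-\log\Big|\frac{w-\nu}{w+\bar\nu}\Big|=g_{\theta,\varphi}(x-y),\qquad g_{\theta,\varphi}(x)=\frac12\log\frac{\cosh x+\cos(\theta+\varphi)}{\cosh x-\cos(\theta-\varphi)} .
$$

This function is positive, even, decreasing in $|x|$, and at most $\log\coth(|x|/2)$. Integrating the identity $\int_{\mathbb R}\sin\psi\,(\cosh x+\cos\psi)^{-1}dx=2\psi$ with respect to $\psi\in(-\pi,\pi)$ gives

$$
\int_{\mathbb R}g_{\theta,\varphi}=\tfrac12\{(\pi-|\theta-\varphi|)^2-(\theta+\varphi)^2\}.
$$

Consequently,

$$
\int_{\mathbb R}(g_{\theta,\beta}+g_{\theta,-\beta})=\pi(\pi-2\beta)\qquad\text{for }|\theta|\le\beta<\pi/2. \tag{12}
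$$

**Upper bounds in (i) and (ii).** Fix $\varepsilon\in(0,1)$ and choose $\alpha'\in(\alpha,\pi/2)$ with $\pi(\pi-\alpha')>\gamma-\varepsilon/2$. Below, $C$ denotes constants depending only on $\eta$ and $\varepsilon$. Consider (7), scaled so that $\mathrm{spec}(U_0)\subset[1,a]$, and write $B=U_0A$ with $A=I-W_0$. Define

$$
\mathcal D=\{z:(1-\eta)/2<|z|<4a,\ |\arg z|<\alpha'\}.
$$

We first show that $\|(B-z)^{-1}\|\le C/|z|$ for nonzero $z\notin\mathcal D$. For $|z|\le(1-\eta)/2$ or $|z|\ge4a$, this holds because the singular values of $B$ lie in $[1-\eta,2a]$. Suppose that $|\arg z|\ge\alpha'$, and let $\xi$ be a complex unit vector. Then

$$
(A\xi)^*(B-z)\xi=(A\xi)^*U_0(A\xi)-z(A\xi)^*\xi .
$$

The first term on the right is positive. The number $(A\xi)^*\xi$ is within $\eta$ of 1, so it has modulus at least $1-\eta$ and argument in $[-\alpha,\alpha]$. Hence the right side has modulus at least $|z|(1-\eta)\sin(\alpha'-\alpha)$. Since $\|A\xi\|\le2$, the claim follows. Cauchy's formula now gives

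$$
\|F(B)\|\le C\log(3a)\sup_{\mathcal D}|F| \tag{13}
$$

for every rational $F$ without poles in $\overline{\mathcal D}$.

Let $\beta=\alpha'/2$, and let $\mathcal I$ be the range of $\frac12\log|z|$ on $\overline{\mathcal D}$. For $0<h\le1\le L$, take as nodes the points $\nu=e^{kh\pm i\beta}$, where $k\in\mathbb Z$ and $kh$ is within distance $L$ of $\mathcal I$. Let $j$ be their number and put $P(w)=\prod_\nu(w-\nu)$. The nodes come in conjugate pairs, so $P(-w)=\prod_\nu(w+\bar\nu)$.

For $w=\sqrt z$ with $z\in\overline{\mathcal D}$, compare the sum over nodes on each side of $\log|w|$ with the integral over $[h,L]$. Monotonicity and (12) give

$$
-\log\Big|\frac{P(w)}{P(-w)}\Big|\ge\frac1h\Big\{\pi(\pi-\alpha')-4\Big(\int_0^h+\int_L^\infty\Big)\log\coth\frac x2\,dx\Big\}\ge\frac{\gamma-\varepsilon}{h}.
$$

The last inequality holds for a fixed large $L$ and all $h\le h_0$, where $L$ and $h_0$ depend only on $\varepsilon$. For these choices, $j\le(\log a+C)/h$. Define

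$$
F(z)=\frac{2P(w)P(-w)}{P(w)^2+P(-w)^2},\qquad z=w^2 .
$$

The numerator and denominator are even in $w$, so they are polynomials in $z$ of degree at most $j$. For $z\le0$, we have $|P(w)|=|P(-w)|\ne0$, and hence $|1/F(z)|\le1$. On $\overline{\mathcal D}$, the denominator does not vanish and $|F|\le3e^{-(\gamma-\varepsilon)/h}$.

Choose $h$ by $(\gamma-\varepsilon)/h=\frac12\log b+\log\log(3a)+C$, with $C$ large. Then $h\le h_0$, and (13) gives $\|F(B)\|<b^{-1/2}$. Lemma 2 forces $m\le js$, so

$$
R_\eta(s,a,b)\le s\,\frac{(\log a+C)\{\log b+2\log\log(3a)+C\}}{2(\gamma-\varepsilon)} .
$$

Since $a\le b$ and $\varepsilon$ is arbitrary, this proves (i) and the upper bound in (ii).

**Lower bound in (ii).** Theorem 1 covers $\eta=0$, so assume $\eta>0$. Set

$$
\beta=\frac\alpha2,\qquad h=\frac{2\gamma}{(1-\varepsilon)\log b},\qquad q=\Big\lfloor\frac{\log a}{2h}\Big\rfloor+1,\qquad m=2q .
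$$

Let $O_\theta$ be the planar rotation through $\theta$. With direct sums over $k=0,\dots,q-1$, define

$$
S=\bigoplus e^{kh}O_\beta,\qquad U_0=\bigoplus\frac{e^{2kh}}{\cos\alpha}I_2,\qquad I-W_0=\bigoplus(\cos\alpha)\,O_\alpha .
$$

Then $S^2=U_0(I-W_0)$, $\kappa(U_0)\le a$ and $\|W_0\|=|1-e^{i\alpha}\cos\alpha|=\eta$.

Let $c\in\mathbb R^m$ have $k$th block $2(e^{kh}\cos\beta)^{1/2}(1,0)^T$. Let $V_0$ be the unique solution of $SV_0+V_0S^T=cc^T$, which is real and symmetric. The eigenvalues of $S$ are the distinct numbers $\nu=e^{kh\pm i\beta}$. In a unitary eigenbasis of $S$, the matrix $V_0$ becomes

$$
\Gamma=\Big(\frac{2\sqrt{\mathrm{Re}\,\nu\ \mathrm{Re}\,\nu'}}{\nu+\bar\nu'}\Big)_{\nu,\nu'} .
$$

This is the Gram matrix of the normalized functions $e^{-\nu x}$ on $(0,\infty)$, so it is positive definite with unit diagonal. Cauchy's determinant formula gives

$$
(\Gamma^{-1})_{\nu\nu}=\prod_{\nu'\ne\nu}\Big|\frac{\nu+\bar\nu'}{\nu-\nu'}\Big|^2\le\frac{e^{2\gamma/h}}{\sin^2\beta}.
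$$

Here $\nu'=\bar\nu$ contributes $1/\sin^2\beta$, and the remaining factors are bounded using monotonicity and (12). Therefore

$$
\kappa(V_0)\le\mathrm{tr}(\Gamma)\,\mathrm{tr}(\Gamma^{-1})\le m^2b^{1-\varepsilon}/\sin^2\beta .
$$

Since $m=O(\log^2b)$, this is at most $b$ when $b$ is large. With $H=SV_0S^T$, the matrix $S^2V_0+H=Scc^T$ has rank one. Take $s$ copies and apply the converse in Lemma 1. This gives

$$
R_\eta(s,a,b)\ge sm\ge(1-\varepsilon)\,s\log a\log b/(2\gamma).
$$

**Proof of (iii).** Put $j=\lfloor T(a,b)\rfloor+1$. Increase $a$ and $b$ slightly so that both exceed one and $T(a,b)<j$ still holds. By (9), $\zeta^2<b^{-1/2}$. In (7), scaled as above, $\|B-U_0\|\le a\eta$.

The function $F$ in (10) is finite at infinity and has no poles in $[1,a]$. Partial fractions and the resolvent identity give $\|F(B)-F(U_0)\|\le C'\eta$ for small $\eta$, where $C'$ and the range of $\eta$ depend only on $a$ and $j$. Thus $\zeta\|F(B)\|\le\zeta(\zeta+C'\eta)<b^{-1/2}$ for small $\eta$, and Lemma 2 gives $m\le js$. ∎

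### D | Proofs of Theorem 3 and Corollary 1

We first convert the extremal example into one that persists under small penalties and perturbations. The small-penalty limit is of the kind used by Bach (2008).

**Lemma 4.** *Let $U_0,V_0,H$ of order $m$ be as in (11), and let $r,p\ge m$. There are an $r\times p$ matrix $M_*$ of rank $s$ and $\delta>0$ such that*

$$
\mathrm{rank}\,\mathcal S_t(M_*+tUWV)\ge m
$$

*whenever $0<t<\delta$, $\|W\|<\delta$, $\|U-U_0\oplus I\|<\delta$ and $\|V-V_0\oplus I\|<\delta$.*

*Proof.* Choose an orthonormal basis of $\mathbb R^m$ whose last $m-s$ vectors span the kernel of $U_0V_0+H$. In this basis, the lower right block of $U_0V_0$ is $-H_{22}$, where $H_{22}$ is positive definite of order $m-s$. Set $M_*=I_s\oplus0$, $Z_0=I_m\oplus0$, $\bar U=U_0\oplus I$ and $\bar V=V_0\oplus I$.

Consider any sequence along which $t\to0$, $W\to0$, $U\to\bar U$ and $V\to\bar V$. The matrix $Z$ in (4) maximizes the concave function

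$$
Z\mapsto t^{-1}\langle M_*,Z\rangle+\langle UWV,Z\rangle-\tfrac12\langle Z,UZV\rangle
$$

over $\|Z\|\le1$, because the gradient at $Z$ is $\widehat M/t$. Compare its value with that at $Z_0$. It follows that every limit point $Z_\infty$ lies in the set

$$
\mathcal F=\{I_s\oplus Z':\|Z'\|\le1\}
$$

of maximizers of $\langle M_*,\cdot\rangle$, and that $\langle Z_\infty,\bar UZ_\infty\bar V\rangle\le\langle Z_0,\bar UZ_0\bar V\rangle$. For any element of $\mathcal F$,

$$
\langle\bar UZ_0\bar V,\ I_s\oplus Z'-Z_0\rangle=\mathrm{tr}\,H_{22}-\langle H_{22}\oplus0,Z'\rangle\ge0 .
$$

So $Z_0$ is the unique minimizer on $\mathcal F$ of the strictly convex function $\langle Z,\bar UZ\bar V\rangle$, and $Z\to Z_0$.

By (4), $\widehat M/t=M_*/t-\bar UZ_0\bar V+o(1)$. Its leading $s\times s$ block is eventually invertible, and the Schur complement of that block tends to $H_{22}\oplus0$. Hence the rank is eventually at least $m$. As the sequence was arbitrary, a suitable $\delta$ exists. ∎

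**Proof of Theorem 3.** Let $\vartheta$ collect the free weights, means and normalized covariance factors, with true value $\vartheta_0$. Let $\mathcal J_\Delta$ be the Fisher information, and let $\mathcal J_c$ be the information when the labels are observed. The matrix $\mathcal J_c$ is positive definite and does not depend on $\Delta$. Its block for $M_k$ is $\pi_k(V_k\otimes U_k)^{-1}$, and the blocks linking $M_k$ to other parameters vanish.

Let $S_c$ be the complete-data score, whose law does not depend on $\Delta$. The observed score is $E(S_c\mid Y)$. As $\Delta\to\infty$, the nearest true mean identifies the label with probability tending to one. Thus $S_c$ agrees with a function of $Y$ with probability tending to one. Truncating that function and using $E\|S_c\|^2<\infty$ shows that $E\|S_c-E(S_c\mid Y)\|^2\to0$. Hence $\mathcal J_\Delta\to\mathcal J_c$.

Fix $\Delta$ large enough that $\mathcal J_\Delta$ is positive definite. Near $\vartheta_0$, the log density and its first two derivatives are bounded by a polynomial in $\|Y\|$, so uniform laws of large numbers apply. Since $\lambda=o(n)$, the maximizer of (2) on a small closed ball around $\vartheta_0$ is consistent. It is therefore interior with probability tending to one.

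Let $l_n$ be the unpenalized log-likelihood. Any consistent local maximizer satisfies $\nabla l_n(\hat\vartheta)=\lambda z$, where $z$ has blocks $Z_k\in\partial\|\widehat M_k\|_*$ for the means and zeros elsewhere. The vector $z$ is bounded, and a Taylor expansion gives

$$
\hat\vartheta-\vartheta_0=\{\mathcal J_\Delta^{-1}+o_p(1)\}\,\{\nabla l_n(\vartheta_0)-\lambda z\}/n . \tag{14}
$$

Suppose that $\lambda/\sqrt n\to\infty$, and put $t_k=\lambda/(n\pi_k)\to0$. Since $\nabla l_n(\vartheta_0)=O_p(\sqrt n)$, (14) gives

$$
\widehat M_k-M_k=-t_kU_k(Z_k-W_k)V_k,\qquad\|W_k\|\le C\|\mathcal J_\Delta^{-1}-\mathcal J_c^{-1}\|+o_p(1),
$$

with $C$ independent of $\Delta$. By (4), $\widehat M_k=\mathcal S_{t_k}(M_k+t_kU_kW_kV_k)$ under the true covariances. For large $\Delta$, part (i) follows from Theorem 2(iii).

For (ii), use Lemma 4 with $m=\min\{r,p,sN(a,b)\}$. Take $U_k=U_0\oplus I$, $V_k=V_0\oplus I$ and $M_k^*=kM_*$. The conclusion follows from the scaling identity $\mathcal S_t(cY)=c\,\mathcal S_{t/c}(Y)$ for $c>0$.

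For (iii), (14) gives $\sqrt n(\widehat M_k-M_k)=E_n+B_n+o_p(1)$, where $E_n$ has a nondegenerate Gaussian limit and $\|B_n\|\le C\lambda/\sqrt n$. If $s=\min(r,p)$, consistency suffices. Otherwise, work in singular bases of $M_k$. The Schur complement of the leading $s\times s$ block of $\widehat M_k$, multiplied by $\sqrt n$, is the lower right block of $E_n+B_n+o_p(1)$. The smallest singular value of the limiting Gaussian block is almost surely positive, and it exceeds any fixed constant with positive probability. Both assertions follow. ∎

**Proof of Corollary 1.** The Toeplitz symbol $0.19/(1.81-1.8\cos\theta)$ has range $[1/19,19]$. The eigenvalues lie in this interval, and the number in any open subinterval tends to infinity with the order (Grenander and Szegő, 1958). The upper bound follows from Theorem 1, since $N(361,361)=4$.

For equality, take (11) with $a=b=361$ and $m=4s$, and let $\delta$ be given by Lemma 4 for $m\times m$ matrices. For large $r$ and $p$, suitable orthonormal bases give $19U=U_1\oplus U_2$ and $19V=V_1\oplus V_2$, with $U_1$ and $V_1$ within $\delta$ of $U_0$ and $V_0$. The factors of 19 only rescale $t$. By (4), an input $M_*\oplus0$ has as its output the output of the $m\times m$ problem, padded with zeros. By Lemma 4, this has rank $4s$ for small $t$. ∎
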